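# Generic Angle-Constrained Formations Amplify Sensor Bias Exponentially under Wide Periodic Leader–First Follower Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shen, Jing and Song showed that planar angle-constrained formations can be stabilized on non-triangulated Leader–First Follower (LFF) sensing graphs, at a rate that depends only on the follower angles. We show that this result cannot be made robust on typical lattices. Call a periodic acyclic two-neighbor sensing pattern *wide* if no agent draws all of its direct and indirect information from a strip. For every wide pattern and almost every periodic target, any LFF formation containing a patch of large radius $R$ amplifies the bias of some single sensor by at least $e^{cR}$. Here $c>0$ depends only on the pattern and the target. The bound is static, and it applies to every controller that drives the measured angle constraints to zero, however the rest of the formation is wired. By contrast, the amplification of a triangulated LFF formation is at most the ratio of its largest to its smallest inter-agent distance. An equilateral example shows that "almost every" cannot be replaced by "every".

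## 1 INTRODUCTION

A distributed formation controller holds a group of agents in a prescribed shape by enforcing local constraints. Angles are attractive constraints because they need no common reference frame and leave the scale free. In a large team, however, it is not enough that exact constraints determine the shape. Nearly exact constraints must nearly determine it.

Angle rigidity and the associated controllers were developed in [2, 3]. In [4], the shape of a triangle was encoded by one linear equation, of the kind also used in complex-Laplacian control [5]. In [1], Li, Shen, Jing and Song used this equation to obtain global exponential stabilization on directed LFF graphs that need not be triangulated. They observed that the rate depends only on the angles at the followers and is best when these are right angles. This raises the question of whether the dependence on sensing errors can also be kept moderate as the team grows.

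Error propagation has been studied in several related settings. Leader-to-formation gains were bounded from above in [6]. String instability [7, 8] gives lower bounds for time-varying disturbances along chains. For displacement measurements in a common frame, static errors grow at most polynomially with distance [9]. For sequential lateration, an upper bound exponential in the number of nodes was proved in [10]. Recently, it was noted in [11] that biases distort a non-redundant directed formation only statically.

The closest precedent lies outside control. Dynnikov and Novikov [12, 13] studied a triangle equation on the equilateral lattice as a discrete Cauchy–Riemann equation. Its one-sided fundamental solution is a signed Pascal triangle, which grows exponentially. The same binomial computation handles formations with one agent per lattice cell (Section 4.1), and we do not claim it as new. One-sided responses are also known in lattices of springs [14].

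The binomial computation does not extend to general sensing patterns. With several agents per cell, the response is a sum of complex path weights that may cancel, and agents outside the lattice may feed errors back into it. The contributions of this paper address these difficulties.

1. If an irreducible periodic pattern is rigid, meaning that its angles determine its shape among periodic configurations, then every LFF formation containing a large patch of it has exponential bias gain (Theorem 1).
2. An irreducible pattern is rigid for almost every target if it is wide, and for no target otherwise (Theorem 2). Hence the exponential bound holds for all wide patterns and almost all periodic targets. In logarithmic mean, it survives bounded isotropic random perturbations of the target (Theorem 3).
3. Triangulated formations have gain at most their aspect ratio (Lemma 2). There is also a wide non-triangulated pattern with an exceptional target whose gain is linear in its diameter (Section 4.2).

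To our knowledge, no lower bound of this generality was known for formation control.

*Notations:* The plane is identified with $\mathbb C$, and $\mathrm i$ is the imaginary unit. For vectors with two entries, $\gamma\cdot\omega=\gamma_1\omega_1+\gamma_2\omega_2$, without conjugation. The all-ones vector is $\mathbf 1$, the standard basis vectors are $\mathbf e_s$, the Kronecker symbol is $\delta_{kl}$, and $\operatorname{adj}$ is the adjugate.

## 2 Problem Formulation

### 2.1 Graph-Related Notions

An *LFF formation* consists of agents $1,\dots,n$ with distinct target positions $z_1,\dots,z_n\in\mathbb C$. As in [1], it satisfies the following assumption.

**Assumption 1.** Agent 1 senses nobody and agent 2 senses agent 1. Each *follower* $k\ge3$ senses two distinct agents $i_k,j_k<k$, and $z_k,z_{i_k},z_{j_k}$ are not collinear.

Arcs point from an agent to the agents it senses. The formation is *triangulated* if $i_k$ and $j_k$ are joined by an arc for every follower $k$. The *follower angle* $\alpha_k\in(0,\pi)$ is the interior angle at $z_k$ of the triangle $z_kz_{i_k}z_{j_k}$. The largest and smallest distances between target positions are $d_{\max}$ and $d_{\min}$.

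A *pattern* is an acyclic directed graph on $\mathcal W=\{1,\dots,m\}\times\mathbb Z^2$ in which each vertex $u=(s,\gamma)$ has two distinct out-neighbors
$$u'=(s',\gamma+a_s),\qquad u''=(s'',\gamma+b_s).$$
Here $s',s''$ and $a_s,b_s\in\mathbb Z^2$ depend only on the *type* $s$. The *quotient* is the directed multigraph on the types with an arc $s\to s'$ labeled $a_s$ and an arc $s\to s''$ labeled $b_s$. The label of a walk is the sum of the labels of its arcs. Acyclicity means that no nonempty closed walk has label zero.

The pattern is *irreducible* if its quotient is strongly connected. A *closed class* is a strongly connected component of the quotient that no arc leaves. Every pattern has a closed class, and each closed class is itself an irreducible pattern.

The pattern is *wide* if, in each closed class, the labels of the directed cycles span $\mathbb R^2$. Equivalently, for no vertex do the vertices reachable from it lie in a strip of $\mathbb Z^2$. Indeed, a walk decomposes into cycles and a path with fewer than $m$ arcs, while two cycles with independent labels lift to non-parallel rays.

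A *periodic configuration* is a map $y_{(s,\gamma)}=y_s+\gamma\cdot\omega$. We identify it with $(y_1,\dots,y_m,\omega_1,\omega_2)\in\mathbb C^{m+2}$. It is a *target* if it is injective, its periods $\omega_1,\omega_2$ are linearly independent over $\mathbb R$, and no triple $y_u,y_{u'},y_{u''}$ is collinear. For a wide pattern, almost every periodic configuration is a target. This is because a triple can be identically collinear only if $s=s'=s''$ and $a_s,b_s$ are parallel, which wideness excludes.

Given a pattern with target $z$, an LFF formation *contains an $R$-patch* if there is a center $q\in\mathbb C$ with the following property. For every $u\in\mathcal W$ with $|z_u-q|\le R$, the formation has a follower at $z_u$ that senses agents at $z_{u'}$ and $z_{u''}$. We identify these vertices with the corresponding agents. Outside the patch, only Assumption 1 is required.

### 2.2 Agent Dynamics and Sensing Errors

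The agents are single integrators with positions $p_k\in\mathbb C$. Agents 1 and 2 stay at $z_1$ and $z_2$. For each follower, define
$$w_k=\frac{z_k-z_{i_k}}{z_{j_k}-z_{i_k}},\qquad (Lp)_k=p_k-(1-w_k)p_{i_k}-w_kp_{j_k}.\tag{1}$$
If $p_{i_k}\ne p_{j_k}$, then $(Lp)_k=0$ says that the triangle of follower $k$ has the prescribed signed angles. By the law of sines, the linear angle constraint in [1, 4] is $\pm\sin\alpha_k\,(Lp)_k=0$, and the controller of [1] is
$$\dot p_k=-\sin^2\!\alpha_k\,(Lp)_k.\tag{2}$$

Follower $l$ has *bias* $\varepsilon\in\mathbb C$ if it reads $p_j-p_l+\varepsilon$ instead of $p_j-p_l$ for both of its neighbors $j$. A sensor mounted off center has this effect. All other sensors are exact. The *measured residual* of follower $k$ is then $(Lp)_k-\varepsilon\delta_{kl}$, and it replaces $(Lp)_k$ in (2).

We also consider general controllers. A controller is *quiescent* if each follower's input is a causal function of time and of its own readings, and this input is zero as long as the readings have been constant and have shown the prescribed signed angles. Such controllers may be nonlinear, dynamic and heterogeneous.

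### 2.3 Problem Statement

For a follower $l$, let $G_{\cdot l}$ be the unique $x\in\mathbb C^n$ such that $x_1=x_2=0$ and $(Lx)_k=\delta_{kl}$ for all $k\ge3$. In particular, $G_{kl}=0$ for $k<l$, and $G_{ll}=1$. The *bias gain* of the formation is
$$\Gamma=\max_{k,l}|G_{kl}|.$$

*Problem 1:* Determine whether $\Gamma$ can remain polynomial in the size of a formation that contains a large periodic patch.

## 3 Limits of Angle-Constrained LFF Formation Control

We first show that $\Gamma$ does not depend on the choice of controller. We then prove the lower bound for rigid patterns, and finally identify the patterns that are generically rigid.

### 3.1 The Bias Gain

**Lemma 1 (Independence of the controller).** *Let follower $l$ have bias $\varepsilon$, and put $p^\varepsilon=z+\varepsilon G_{\cdot l}$.*

*(i) Every trajectory whose measured residuals tend to zero converges to $p^\varepsilon$. This includes every trajectory of (2).*

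*(ii) For all but finitely many $\varepsilon$, the configuration $p^\varepsilon$ is at rest under every quiescent controller.*

*Proof:* The measured residuals are the entries of $L(p-p^\varepsilon)$. On the follower coordinates, $L$ is a unit lower triangular matrix $L_f$, hence invertible. Under (2), the error $p-p^\varepsilon$ has the Hurwitz system matrix $-SL_f$, where $S=\operatorname{diag}(\sin^2\alpha_k)$. This proves (i).

Each difference $p^\varepsilon_{j_k}-p^\varepsilon_{i_k}$ is affine in $\varepsilon$ and nonzero at $\varepsilon=0$, so it vanishes for at most one $\varepsilon$. When none of them vanishes, every follower reads exactly its prescribed angles. This proves (ii). ∎

**Remark 1.** The displacement is a true loss of shape. If $|p^\varepsilon_k-cz_k-\xi|\le\eta$ for all $k$, then agents 1 and 2 give $|c-1|\le2\eta/d_{\min}$, and hence $|p_k^\varepsilon-z_k|\le4\eta\, d_{\max}/d_{\min}$. For the worst $l$, the configuration $p^\varepsilon$ is therefore at least $|\varepsilon|\Gamma d_{\min}/(4d_{\max})$ away from every configuration $cz+\xi$.

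The gain also matters with perfect sensors. Since $L_f^{-1}=\int_0^\infty e^{-tSL_f}S\,dt$, any estimate $\|e^{-tSL_f}\|\le Ce^{-\lambda t}$ in the Euclidean norm forces $C\ge\lambda\Gamma$.

**Lemma 2 (Upper bounds).** *(i) A triangulated LFF formation has $\Gamma\le d_{\max}/d_{\min}$.*

*(ii) In any LFF formation, suppose that all directed paths from $k$ to $l$ have at most $h$ arcs, and that all followers on them have follower angle at least $\alpha>0$. Then $|G_{kl}|\le(\sin\frac\alpha2)^{-h}$.*

*Proof:* (i) Let $x=G_{\cdot l}$, and consider the three affine functions of $\zeta$ given by
$$0,\qquad \frac{\zeta-z_{i_l}}{z_l-z_{i_l}},\qquad \frac{\zeta-z_{j_l}}{z_l-z_{j_l}}.$$
We claim that for each arc, one of these functions $f$ satisfies $x_k=f(z_k)$ at both ends. The first function works for arcs between agents preceding $l$. The other two work for the arcs leaving $l$. For $k>l$, the agents $i_k,j_k$ are joined by an arc and so share a function $f$. Affine functions of $z$ are annihilated by $L$, so $x_k=f(z_k)$, and both arcs leaving $k$ inherit $f$. The claim and the bound follow.

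(ii) Let $\alpha',\alpha''$ be the other two angles of the triangle of $k$. Then
$$|w_k|+|1-w_k|=\frac{\sin\alpha'+\sin\alpha''}{\sin\alpha_k}\le\frac{2\cos(\alpha_k/2)}{\sin\alpha_k}=\frac1{\sin(\alpha_k/2)}.$$
Since $G_{kl}=0$ when there is no path from $k$ to $l$, induction on $h$ completes the proof. ∎

### 3.2 Exponential Amplification in Rigid Patterns

Fix a pattern and a target $z$ with periods $\omega$. Formula (1) defines one weight $w_s$ for each type, and an operator
$$(Ly)_u=y_u-(1-w_s)y_{u'}-w_sy_{u''}$$
on functions $y:\mathcal W\to\mathbb C$. The target is *rigid* if every periodic configuration $y$ with $Ly=0$ has the form $cz+\xi$ with $c,\xi\in\mathbb C$. The periods of $y$ are free, as in the flexible-lattice rigidity of bar frameworks [15].

Let $P$ be the $m\times m$ matrix with rows $(1-w_s)\mathbf e_{s'}^\top+w_s\mathbf e_{s''}^\top$. Let $g$ be the $m\times2$ matrix with rows $(1-w_s)a_s+w_sb_s$. On periodic configurations, $L$ acts as the $m\times(m+2)$ matrix
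$$M(w)=[\,I-P,\ -g\,].$$
Its kernel contains $z$ and the constants. Hence $z$ is rigid if and only if $\operatorname{rank}M(w)=m$.

A *stress* is a function $V:\mathcal W\to\mathbb C$ such that $\sum_uV_u(Ly)_u=0$ for every finitely supported $y$. The next lemma shows that rigidity produces stresses resembling the holomorphic exponentials $e^{tz}$.

**Lemma 3 (Exponential stresses).** *Let $z$ be a rigid target. There are a type $s_0$ and constants $t_0,C_0>0$ with the following property. For each vertex $o$ of type $s_0$, there are stresses $V^t$, holomorphic in $t$ for $|t|<t_0$, such that $V^t_o=1$ and*
$$|V^t_u|\le C_0\exp\Big(\operatorname{Re}\big[t(z_u-z_o)\big]+C_0|t|^2|z_u-z_o|\Big)\qquad\text{for all }u\in\mathcal W.\tag{3}$$

*Proof:* For $\theta\in\mathbb C^2$, let $\hat L(\theta)$ be the matrix with rows
$$\mathbf e_s^\top-(1-w_s)e^{a_s\cdot\theta}\,\mathbf e_{s'}^\top-w_se^{b_s\cdot\theta}\,\mathbf e_{s''}^\top.$$
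Then $\hat L(0)=I-P$ and $\hat L(\theta)\mathbf 1=-g\theta+O(\|\theta\|^2)$.

If $\psi^\top\hat L(\theta)=0$, then $V_{(s,\gamma)}=\psi_se^{-\gamma\cdot\theta}$ is a stress. Indeed, the coefficient of $y_{(s,\gamma)}$ in $\sum_uV_u(Ly)_u$ is $e^{-\gamma\cdot\theta}(\psi^\top\hat L(\theta))_s$.

By rigidity, a periodic solution with zero periods is constant, so $\ker(I-P)=\mathbb C\mathbf 1$. It follows that
$$\operatorname{adj}(I-P)=\mathbf 1\psi^\top,\qquad \psi\ne0,\qquad \psi^\top(I-P)=0.$$
Put $v=g^\top\psi$. Since $M(w)$ has full row rank, $v\ne0$. Since $M(w)$ annihilates $z$, we have $v\cdot\omega=0$. Jacobi's formula gives
$$\det\hat L(\theta)=\psi^\top\hat L(\theta)\mathbf 1+O(\|\theta\|^2)=-v\cdot\theta+O(\|\theta\|^2).$$
By the holomorphic implicit function theorem, the determinant vanishes along a holomorphic curve
$$\theta(t)=-t\omega+O(|t|^2).$$

Let $\psi(t)^\top$ be the first row of $\operatorname{adj}\hat L(\theta(t))$. Then $\psi(t)^\top\hat L(\theta(t))=0$ and $\psi(0)=\psi$. Choose $s_0$ with $\psi_{s_0}\ne0$. For $o=(s_0,\gamma_o)$ and small $|t|$, set
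$$V^t_{(s,\gamma)}=\frac{\psi_s(t)}{\psi_{s_0}(t)}\,e^{-(\gamma-\gamma_o)\cdot\theta(t)}.$$
For $u=(s,\gamma)$, we have $(\gamma-\gamma_o)\cdot\omega=z_u-z_o+O(1)$. Since the periods are independent over $\mathbb R$, we also have $\|\gamma-\gamma_o\|=O(1+|z_u-z_o|)$. These two estimates give (3). ∎

Next we combine these stresses into one that is exponentially small on a large part of a ring around $o$. Gaussian superposition is a standard device in analytic unique continuation, see [16]. Define
$$K=\{\zeta\in\mathbb C:\ 0.9\le|\zeta|\le1.1,\ \operatorname{Re}\zeta\le0.2\}.$$

**Lemma 4 (Focused stresses).** *Let $z$ be a rigid target. There are $r_1,c_1,C_1>0$ with the following property. For each vertex $o$ of type $s_0$, each $r\ge r_1$ and each $\nu\in\mathbb C$ with $|\nu|=1$, there is a stress $V$ with $V_o=1$ and*
$$|V_u|\le C_1e^{-c_1r}\qquad\text{whenever}\quad \zeta_u:=\frac{z_u-z_o}{r\nu}\in K.$$

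*Proof:* Fix $\mu>0$ with $5\mu\le t_0$ and $28C_0\mu\le1/16$. Put $r_1=1/\mu$, $\Lambda=\mu r\ge1$ and $t(\sigma)=\mu(1+\sigma)/\nu$. Define
$$V_u=\frac1Z\int_{-3}^3e^{-\Lambda\sigma^2/2}\,V_u^{t(\sigma)}\,d\sigma,\qquad Z=\int_{-3}^3e^{-\Lambda\sigma^2/2}\,d\sigma\ge\Lambda^{-1/2}.$$
This is a stress, and $V_o=1$.

Let $\zeta=\zeta_u=\xi+\mathrm i\eta\in K$. By Cauchy's theorem, we may integrate along the polygonal path
$$-3\ \to\ -3+\mathrm i\eta\ \to\ 3+\mathrm i\eta\ \to\ 3.$$
This is permitted because $|1+\sigma|<5$ on the rectangle that the two paths bound. The new path has length less than $9$.

We have $t(\sigma)(z_u-z_o)=\Lambda(1+\sigma)\zeta$. The quadratic term in (3) is at most $C_0\cdot25\mu^2\cdot1.1r\le\Lambda/16$. The integrand therefore has modulus at most $C_0\exp(\Lambda\operatorname{Re}\Phi+\Lambda/16)$, where
$$\Phi=-\frac{\sigma^2}2+(1+\sigma)\zeta=-\frac{(\sigma-\zeta)^2}2+\zeta+\frac{\zeta^2}2.$$

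On the horizontal segment, $\sigma-\zeta$ is real. On the vertical segments, $|\operatorname{Re}(\sigma-\zeta)|\ge1.9$ and $|\operatorname{Im}(\sigma-\zeta)|\le1.1$. Hence $\operatorname{Re}[(\sigma-\zeta)^2]\ge0$ on the whole path. Since $-1.1\le\xi\le0.2$,
$$\operatorname{Re}\Phi\le\xi+\xi^2-\frac{|\zeta|^2}2\le0.24-0.405<-\frac18.$$
Thus $|V_u|\le9C_0\sqrt\Lambda\,e^{-\Lambda/16}$, and the lemma holds with $c_1=\mu/32$. ∎

**Theorem 1.** *Let $z$ be a rigid target of an irreducible pattern. There are $c,R_0>0$, depending only on the pattern and on $z$, such that every LFF formation containing an $R$-patch with $R\ge R_0$ has followers $k,l$ in the patch with*
$$|G_{kl}|\ge e^{cR}.$$

*Proof:* Let $q$ be the center of the patch, and let $\rho$ be the greatest length of an arc of the pattern. Put $r=R/8$, and assume
$$r\ge\max\{r_1,\ 10(m+1)\rho,\ |\omega_1|+|\omega_2|\}.$$

*Step 1 (Choice of the biased agent):* The disc $|z_u-q|\le7r$ contains vertices of type $s_0$. Let $o$ be the one with the largest agent number, and let $x=G_{\cdot o}$. We claim that
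$$x_u=0\qquad\text{if } u\ne o\text{ and }|z_u-q|\le7r-m\rho.\tag{4}$$
By irreducibility, such a vertex $u$ is the end of a path with fewer than $m$ arcs that starts at a vertex of type $s_0$. This path lies in the disc of radius $7r$, so it is a path of the formation. Agent numbers decrease along paths. Hence $u$ precedes $o$, which proves (4).

*Step 2 (Truncation):* Define $y_u=x_u$ if $|z_u-z_o|\le r$, and $y_u=0$ otherwise. All the retained vertices lie in the patch. Then $(Ly)_u=\delta_{uo}$ outside the ring
$$r-\rho<|z_u-z_o|\le r+\rho.$$
Write $q=z_o+\beta r\nu$ with $|\nu|=1$ and $0\le\beta\le7$, and define $\zeta_u$ as in Lemma 4. On the ring, $0.9\le|\zeta_u|\le1.1$.

Suppose that $u$ lies in the ring and $\zeta_u\notin K$. Then $\operatorname{Re}\zeta_u>0.2$, so
$$\frac{|z_u-q|^2}{r^2}=|\zeta_u-\beta|^2\le1.21-0.4\beta+\beta^2\le47.41<6.9^2.$$
Since $(m+1)\rho\le0.1r$, the vertices $u,u',u''$ all lie within $7r-m\rho$ of $q$. They are at distance more than $r-2\rho>0$ from $z_o$. By (4), $y$ vanishes at all three, so $(Ly)_u=0$.

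*Step 3 (Pairing with a stress):* Let $V$ be the stress of Lemma 4. By Step 2,
$$0=\sum_uV_u(Ly)_u=1+\sum_{u:\ \zeta_u\in K}V_u(Ly)_u.$$
The last sum has $O(r^2)$ terms, and the weights of the pattern are bounded. Therefore
$$1\le C_2\,r^2e^{-c_1r}\max_u|y_u|,$$
where $C_2$ depends only on the pattern and on $z$. For large $R$, this gives $\max_u|y_u|\ge e^{c_1R/16}$. ∎

**Remark 2.** The proof uses only two properties of $x$: it vanishes on the agents preceding $o$, and it satisfies the constraint equations inside the patch. The bound therefore persists if any or all of the agents outside the patch are pinned to their exact target positions.

### 3.3 A Graph Condition for Rigidity

We now show that the rigidity hypothesis is generically a property of the graph. The proof places the pattern on a line, with each vertex strictly between its two neighbors. This is a periodic analogue of the directed $s$–$t$ numberings of Cheriyan and Reif [17].

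**Theorem 2.** *Consider an irreducible pattern. If it is not wide, it has no rigid target. If it is wide, there is a nonzero polynomial $Q$ on $\mathbb C^{m+2}$ such that every target $z$ with $Q(z)\ne0$ is rigid.*

*Proof:* Suppose that the pattern is not wide. Then some nonzero $\omega\in\mathbb R^2$ is orthogonal to the label of every closed walk. By strong connectivity, there are numbers $y_s$ with
$$y_s=y_{s'}+a_s\cdot\omega=y_{s''}+b_s\cdot\omega.$$
The resulting periodic configuration satisfies $Ly=0$ for any weights. Its periods are real and not both zero, so it is not of the form $cz+\xi$ for any target $z$.

Now suppose that the pattern is wide.

*Step 1 (Weights in $(0,1)$ give full rank):* A *circulation* assigns positive numbers to the $2m$ arcs of the quotient, with inflow equal to outflow at each type. Its *drift* is the corresponding weighted sum of the arc labels.

No circulation has zero drift. Otherwise, since the conditions are linear with integer coefficients, there would be such a circulation with positive integer values. Take each arc with that multiplicity. An Euler tour of the resulting connected balanced multigraph is a closed walk with label zero, contrary to acyclicity.

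For $w\in(0,1)^m$, the matrix $P$ is stochastic and irreducible. By the Perron–Frobenius theorem, the left kernel of $I-P$ is spanned by a positive vector $\psi$. The numbers $\psi_s(1-w_s)$ and $\psi_sw_s$ form a circulation with drift $g^\top\psi$. This drift is nonzero, so
$$\operatorname{rank}M(w)=m\qquad\text{for all }w\in(0,1)^m.\tag{5}$$
Conversely, every circulation arises in this way, with $\psi_s$ the outflow at $s$.

*Step 2 (A first placement on the line):* Adding positive multiples of two cycles with independent labels to a circulation produces an open set of drifts. Choose a circulation whose drift $v$ is not parallel to any nonzero integer vector. Choose a nonzero $\omega\in\mathbb R^2$ with $v\cdot\omega=0$. Then
$$\gamma\cdot\omega\ne0\qquad\text{for all }\gamma\in\mathbb Z^2\setminus\{0\}.\tag{6}$$

For the corresponding weights, $\psi^\top g\omega=0$, so $g\omega$ lies in the range of $I-P$. We obtain a real periodic configuration $y$ with periods $\omega$ and $y_u=(1-w_s)y_{u'}+w_sy_{u''}$. In it, each type is either *strict*, meaning that $y_u$ lies strictly between $y_{u'}$ and $y_{u''}$, or *flat*, meaning that the three values coincide.

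*Step 3 (Removing the flat types):* Among the real periodic configurations with periods $\omega$ in which every type is strict or flat, choose $y$ with the fewest flat types. Suppose that a flat type exists.

The flat types carry no cycle of the quotient. The label $\gamma$ of such a cycle would satisfy $\gamma\cdot\omega=0$, and so would be zero by (6). Hence some flat type $s_1$ has both $s_1'$ and $s_1''$ strict. These two types differ, since otherwise $(a_{s_1}-b_{s_1})\cdot\omega=0$, and by (6) the two neighbors would be the same vertex.

Define $\chi_s=s$ on the strict types, and recursively $\chi_s=(\chi_{s'}+\chi_{s''})/2$ on the flat types. Add a small positive multiple of $\chi_s$ to each $y_s$. Strict types stay strict, flat types stay flat or become strict, and $s_1$ becomes strict. This contradicts minimality. Hence all types of $y$ are strict.

*Step 4 (Genericity):* For a variable periodic configuration $z$, compute $w$ from (1) and multiply row $s$ of $M(w)$ by $z_{u''}-z_{u'}$, where $u$ has type $s$. The resulting entries are linear in $z$. At $z=y$, these factors are nonzero and the weights lie in $(0,1)$. By (5), some $m\times m$ minor $Q$ is nonzero at $y$. Every target with $Q(z)\ne0$ has $\operatorname{rank}M(w)=m$ and is rigid. ∎

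**Theorem 3.** *For every wide pattern there is a nonzero polynomial $Q$ on $\mathbb C^{m+2}$ with the following property. For each target with $Q\ne0$, there are $c,R_0>0$ such that every LFF formation containing an $R$-patch with $R\ge R_0$ satisfies both statements below.*

*(i) $\Gamma\ge e^{cR}$.*

*(ii) Let $\Delta\in\mathbb C^n$ be random, with $\max_k|\Delta_k|\le d_{\min}/3$, and suppose that $e^{\mathrm i\phi}\Delta$ has the law of $\Delta$ for every real $\phi$. Move the target positions from $z$ to $z+\Delta$ and recompute the angle constraints. Then $\mathbb E\log\Gamma(z+\Delta)\ge cR$.*

*Proof:* A closed class is an irreducible wide pattern, and a patch of the whole pattern contains a patch of that class. Theorems 1 and 2 therefore give agents $k,l$ with $|G_{kl}(z)|\ge e^{cR}$. This proves (i).

For (ii), we use subharmonicity, as in Herman's bound on Lyapunov exponents [18]. Fix $\Delta$. The entry $G_{kl}$ is a polynomial in the weights, and the positions $z+t\Delta$ are distinct for $|t|<3/2$. Hence $t\mapsto G_{kl}(z+t\Delta)$ is holomorphic in that disc, and
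$$\frac1{2\pi}\int_0^{2\pi}\log\Gamma(z+e^{\mathrm i\phi}\Delta)\,d\phi\ \ge\ \frac1{2\pi}\int_0^{2\pi}\log|G_{kl}(z+e^{\mathrm i\phi}\Delta)|\,d\phi\ \ge\ cR.$$
Since $\log\Gamma\ge0$, we may take expectations and exchange the two integrals. ∎

**Remark 3.** Statement (ii) covers independent displacements that are uniform in small discs, so exact periodicity of the positions is not the cause of the growth. By Lemma 2(ii), the order $\log\Gamma=\Theta(R)$ in (i) is exact whenever the follower angles are bounded below and all directed paths have $O(R)$ arcs.

## 4 EXAMPLES

All the values in this section come from exact computation. Write $(a,b)$ for the agent at $a+b\mathrm i$. The *frame* consists of the integer points with $-1\le a,b\le N$ and $\min(a,b)\le0$. It is an L-shaped chain of unit squares. Place agents 1 and 2 at $(-1,-1)$ and $(-1,0)$, and add the squares one at a time, each cut by a diagonal. This makes the frame a triangulated LFF formation.

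### 4.1 Two Sensing Graphs on the Square Lattice

Extend the frame by letting $(a,b)$ sense $(a-1,b)$ and $(a,b-1)$, for $1\le a,b\le N$. All these followers have right angles, which are the best for the rate in [1]. Their weight is $w=(1+\mathrm i)/2$, so $w(1-w)=1/2$. Counting lattice paths gives, for $1\le h<N$,
$$G_{(h+1,h+1),(1,1)}=\binom{2h}{h}2^{-h}\sim\frac{2^h}{\sqrt{\pi h}}.$$
This is within a factor $O(\sqrt h)$ of the bound in Lemma 2(ii).

For even $N$, the same points also carry a triangulated graph with the same number of arcs. Start from the horizontal arm of the frame, and erect a column of triangulated squares between $a=2j-1$ and $a=2j$ for $j=0,\dots,N/2$. Lemma 2(i) gives $\Gamma\le\sqrt2(N+1)$.

Take $N=22$, so that there are 576 agents, and let the spacing be 1 m. Under the first graph, a 1 mm bias at $(1,1)$ displaces agent $(21,21)$ by more than 131 m. Under the triangulated graph, a 1 mm bias in any one sensor displaces every agent by less than 33 mm.

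The growth comes from the angle constraints, not from the graph alone. On the first graph, bearing constraints give $\operatorname{Im}p_{(a,b)}=\operatorname{Im}p_{(a-1,b)}$ and $\operatorname{Re}p_{(a,b)}=\operatorname{Re}p_{(a,b-1)}$. These copy an error without enlarging it.

### 4.2 An Exceptional Target

The following construction is based on Sylvester's skew pantograph. Let $\tau=e^{\mathrm i\pi/3}$, so that $\tau+\bar\tau=\tau\bar\tau=1$. For each $1\le a,b\le N$, name the corners of a cell
$$O=(a-1,b-1),\quad A=(a,b-1),\quad B=(a-1,b),\quad X=(a,b).$$
Starting from the frame, add an agent $E$ at $z_O+\tau$ that senses $O,A$, and an agent $F$ at $z_O+\mathrm i\bar\tau$ that senses $O,B$. Then let $X$ sense $E,F$. This pattern has three types. It is irreducible, wide and non-triangulated, and all its constraint triangles are equilateral.

The constraints are
$$p_E-p_O=\tau(p_A-p_O),\qquad p_F-p_O=\bar\tau(p_B-p_O),\qquad p_X=\bar\tau p_E+\tau p_F.$$
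Together they give $p_X=p_A+p_B-p_O$. Every choice of periods is compatible with this relation, so the target is not rigid.

Let $x=G_{\cdot l}$. If $l$ is in the frame, then
$$x_{(a,b)}=x_{(a,0)}+x_{(0,b)}-x_{(0,0)},$$
and Lemma 2(i), applied to the frame, bounds this by $3\sqrt2(N+1)$. The values at $E$ and $F$ are at most twice this bound.

If $l$ is not in the frame, then $x$ vanishes on the frame. The quantity $x_X-x_A-x_B+x_O$ has modulus one in the cell of $l$ and vanishes in all other cells. Summing over cells gives $|x|\le1$ at the lattice agents, and hence $|x|\le3$ at the others.

In both cases,
$$\Gamma\le6\sqrt2\,(N+1),$$
although the formation contains a patch of radius $N/2-O(1)$. The genericity condition in Theorem 3 therefore cannot be removed. By the same theorem, there are periodic targets arbitrarily close to this one whose gain grows exponentially.

## 5 CONCLUSION

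Triangulation is not needed to stabilize an angle-constrained LFF formation, but it guarantees a bias gain no larger than the aspect ratio. On every wide periodic pattern, and for almost every periodic target, the gain is instead exponential in the radius of the patch. No controller that enforces the measured angle constraints can avoid this. The results concern planar acyclic sensing graphs with a periodic patch. Aperiodic graphs, graphs with directed cycles and formations in three dimensions are left open.
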